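# Bipartite-Assisted Community Detection without Independence: The Best Single Network Sets the Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Auxiliary networks are used to rescue community detection when the network of interest carries a weak signal. If the networks are independent given the labels, their signal-to-noise ratios add. Networks extracted from one database are not independent, and we ask how much of the gain survives when only the law of each network is specified. We consider degree-corrected primary and bipartite block models in the weak-signal regime, with any fixed number of communities, any sparsity and any aspect ratios. We prove that weak recovery can be guaranteed under every coupling of the networks if and only if one of them permits it alone. For two balanced communities and growing degrees, we also find the exact optimal accuracy. It is given by the fixed-point equation for independent networks, with the sum over networks replaced by a maximum. This stronger statement fails for many communities: two networks that each allow at most 1% accuracy can allow 99% under every coupling. The impossibility results glue the posterior distributions of different networks along a common list of labelings, using the Frankl–Rödl theorem to keep every marginal law exact.

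*Keywords:* Community detection, bipartite network, weak signal, least favorable coupling.

## 1. Introduction

Scientific collaboration is usually recorded in several networks at once. A bibliographic database links authors to coauthors, papers, institutions and regions, and each relation says something about an author's research community (Ji and Jin, 2016; Gao et al., 2025). Any one of these networks may be too sparse to show the communities, so it is natural to analyze them together.

The standard models for this purpose are the stochastic block model (Holland, Laskey and Leinhardt, 1983) and the degree-corrected block model, or DCBM (Karrer and Newman, 2011). In these models *weak recovery*, which means finding a partition correlated with the truth, is possible only above a threshold. For two balanced communities, the threshold is reached when an explicit signal-to-noise ratio equals one (Massoulié, 2014; Mossel, Neeman and Sly, 2015). For many communities it lies below the threshold of spectral methods (Banks et al., 2016).

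Several papers have determined what additional data contribute. Deshpande et al. (2018) and Lu and Sen (2023) treated a graph with Gaussian covariates. Ma and Nandy (2023) allowed several graphs of growing degree, and Gong, Huang and Li (2026) reached bounded degree. In all these results, the signal-to-noise ratios of sources with common labels add, so sources that are useless separately can succeed together. All of them assume independence given the labels.

That assumption is hard to defend when the networks come from the same records. The BASIC method of Gao et al. (2025) clusters the leading eigenvectors of $AA^\top+\sum_qB^{(q)}B^{(q)\top}$, where $A$ is the primary network and the $B^{(q)}$ are bipartite networks. Its authors emphasize that their theory needs no independence. Their guarantee asks for at least one network with a sufficiently strong signal, whereas their simulations show gains when all networks are weak. This raises a question about every method: what can aggregation guarantee if each network follows its block model and nothing is known about their dependence?

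The closest earlier work is in decision theory. Least informative couplings with prescribed marginals were studied by Bertschinger et al. (2014). De Oliveira, Ishii and Lin (2026) showed that, with two states and two actions, using only the best source is optimal against unknown dependence. That result does not answer our question. Applied node by node, it yields a different unfavorable coupling for each node, whereas one coupling must defeat all $n$ decisions together. Indeed, we show that the best-source principle is false for networks in general.

Our contributions are of three kinds. Theoretically, we show that the weak recovery threshold under unknown dependence is exactly that of the best single network (Theorem 1). We obtain the exact accuracy for two communities (Theorem 2), and show that aggregation can give a large guaranteed gain for many communities (Theorem 3). Methodologically, we give a construction of unfavorable couplings that needs no formula for any threshold or posterior. Practically, the results show that the requirement of one informative network is unavoidable. Any guarantee of weak recovery from individually uninformative networks must rest on an assumption about their joint law.

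Section 2 describes the model and the construction. Section 3 states the results, and Section 4 concludes. Appendix A analyzes the construction, and Appendix B proves the results of Section 3.

## 2. Methodology

### 2.1. Notation

Write $[n]=\{1,\dots,n\}$, and let $z_V$ be the restriction of a vector $z$ to $V$. The Euclidean, Frobenius and operator norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{op}$. Relative entropy and mutual information are denoted by $\mathrm{KL}$ and $I$. The letters $g,g_i$ denote independent standard normal variables, with distribution function $\Phi$, except where $g$ is used for a value of a network. Constants $C$ do not depend on $n$. "With high probability" means with probability tending to one.

### 2.2. DCBM and BiDCBM under unknown dependence

There are $n$ primary nodes with labels $z\in[K]^n$, where $K$ is fixed. Their degree parameters $\theta_i\in(0,1]$ take $L$ fixed values. The level sets $\mathcal C_1,\dots,\mathcal C_L$ of $\theta$ satisfy $|\mathcal C_d|/n\to w_d>0$. Let $\mathfrak S$ be the group of permutations preserving each $\mathcal C_d$, and put
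$$N(d,a)=|\{i\in\mathcal C_d:z_i=a\}|.$$
We assume that the law of $z$ is $\mathfrak S$-invariant and that $N(d,a)/n\to w_d\pi_a$ in probability, with all $\pi_a>0$. This covers both i.i.d. labels and prescribed community sizes.

The primary network $G_0=A$ follows a DCBM. For $q=1,\dots,Q$, the network $G_q=B^{(q)}$ follows a bipartite DCBM (BiDCBM) with $m_q$ auxiliary nodes. Within each network, edges are independent given the labels, with
$$P(A_{ii'}=1\mid z)=\theta_i\theta_{i'}\rho_0\{1+\varepsilon_0H_0(z_i,z_{i'})\},$$
$$P(B^{(q)}_{ij}=1\mid z,r)=\theta_i\delta_j\rho_q\{1+\varepsilon_qH_q(z_i,r_j)\}.$$
Here $|H_q|\le1$, $\rho_q\le1/2$, $\delta_j\in(0,1]$, and $0\le\varepsilon_q\le\bar\varepsilon$ for a fixed $\bar\varepsilon<1$. The auxiliary labels $r_j$ are latent, have arbitrary laws on a finite set, and are independent of one another and of $z$. We suppress the index $q$ on $\delta_j$ and $r_j$. The quantities $m_q,\rho_q,\varepsilon_q,H_q,\delta_j$ may depend on $n$.

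**Condition W (weak signal).** Put $e_j=\rho_q\varepsilon_q^2\delta_j$ and $h_j=\max_a|EH_q(a,r_j)|$. For a constant $C_0$ and all $q\ge1$,
$$n\rho_0\varepsilon_0^2\le C_0,\qquad \sum_{j=1}^{m_q}e_j\big(h_j^2+\min\{1,ne_j\}\big)\le C_0 .$$

This condition bounds the information about one label when all other primary labels are known. It allows bounded or growing degrees, a handful of regions, and far more papers than authors.

A *coupling* is any joint law of $(z,G_0,\dots,G_Q)$ under which every pair $(z,G_q)$ has exactly the law above. For an estimate $\hat z$ and a set $S\subset[n]$, define
$$\mathrm{acc}(\hat z,z)=\max_\sigma\frac1n\big|\{i:z_i=\sigma(\hat z_i)\}\big|,\qquad \mathrm{cor}(S,z)=\max_a\Big|\frac1n\sum_{i\in S}\big(\mathbb I(z_i=a)-\pi_a\big)\Big|,$$
where $\sigma$ ranges over permutations of $[K]$.

For data $O$, let $\mathrm{Acc}(O)$ and $\mathrm{Cor}(O)$ be the largest expected values attainable from $O$. Estimators may randomize and may use $N$ and all model parameters. Weak recovery is impossible from $O$ if $\mathrm{Cor}(O)\to0$. For uniform $\pi$ this is equivalent to $\mathrm{Acc}(O)\to1/K$. Our targets are
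$$\mathrm{Acc}^*=\min_{\text{couplings}}\mathrm{Acc}(G_0,\dots,G_Q),\qquad \mathrm{Cor}^*=\min_{\text{couplings}}\mathrm{Cor}(G_0,\dots,G_Q).$$
By the minimax theorem, these are the best values that a single estimator can guarantee under all couplings.

### 2.3. Gluing networks along a common list

If all networks can be generated by adding noise to one of them, an unfavorable coupling is obvious. We assume no such relation. Instead, we arrange that $k$ very different labelings explain all the networks equally well.

The *table* of a list $(z^1,\dots,z^k)$ of labelings is
$$T(d,\mathbf a)=|\{i\in\mathcal C_d:(z^1_i,\dots,z^k_i)=\mathbf a\}|,\qquad \mathbf a\in[K]^k .$$
Two lists with the same table differ by an element of $\mathfrak S$. A list that fits one network can therefore be moved onto a list that fits another, provided that the two tables agree exactly.

> **Algorithm 1. The glued coupling, conditional on $N$**
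>
> **Input:** The table $T$ of a list of $k$ labelings, each with counts $N$.
>
> **Step 1:** Consider measures $\Psi$ on tuples $(z^1,\dots,z^k;g_0,\dots,g_Q)$ whose list has table $T$, subject to
> $$\Psi_q(y,g):=\frac1k\sum_{j=1}^k\Psi(z^j=y,\ g_q=g)\le P(z=y,\ G_q=g\mid N)$$
> for all $q,y,g$. Take one of maximal mass $|\Psi|$ and average it over $\mathfrak S$.
>
> **Step 2:** Form the residual measures $R_q=P((z,G_q)\in\cdot\mid N)-\Psi_q$. They have a common $z$-marginal.
>
> **Step 3:** With probability $|\Psi|$, draw a tuple from $\Psi/|\Psi|$ and an independent uniform $J\in[k]$. Set $z=z^J$ and $G_q=g_q$.
>
> **Step 4:** Otherwise, draw $z$ from the normalized common marginal, and each $G_q$ from $R_q(\cdot\mid z)$.
>
> **Output:** $(z,G_0,\dots,G_Q)$.

The output is always a coupling. In Step 3, the networks give no information about which member of the list is true. The main work is to show that $|\Psi|\to1$ for a suitable table.

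## 3. Theoretical Guarantees

### 3.1. The weak recovery threshold

**Theorem 1.** *Assume Condition W. Suppose that $Q$ is fixed, or that $N$ is nonrandom and $Q$ depends arbitrarily on $n$. Then*
$$\mathrm{Cor}^*\to0\quad\text{if and only if}\quad\max_{0\le q\le Q}\mathrm{Cor}(G_q)\to0 .$$

The theorem needs no assortativity, rank or eigengap condition, and no margin below the threshold. It applies whether or not the single-network thresholds are known. The proof uses only $\mathfrak S$-invariance and the softness property of Definition A.1. It therefore also covers the networks in Lemma A.2(c) and (d), including those in which each author has exactly one institution.

Call the model *binary symmetric* if all $z_i$ and $r_j$ are i.i.d. uniform on $\{\pm1\}$, $H_q(a,b)=ab$, $\rho_q\to0$, and $Q$ is fixed. The signal-to-noise ratios are then
$$\lambda_0=\rho_0\varepsilon_0^2\|\theta\|^2,\qquad \lambda_q=\rho_q^2\varepsilon_q^4\|\theta\|^2\|\delta\|^2\quad(q\ge1).$$

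**Corollary 1.** *In the binary symmetric model, with any degrees and any $m_q$, if $\limsup\lambda_q<1$ for every $q$, then $\mathrm{Acc}^*\to1/2$. This holds however large $\sum_q\lambda_q$ is.*

### 3.2. Exact accuracy for two communities

In the binary symmetric model, suppose now that $\varepsilon_q\to0$, $n\rho_q\varepsilon_q^2\to\kappa_q\in(0,\infty)$ and $m_q/n\to\mu_q\in(0,\infty)$. The degrees then diverge, at arbitrarily slow and possibly different rates. Suppose also that the $\delta_j$ of each network take finitely many fixed values with positive limiting frequencies.

Let $\psi(\gamma)=E\tanh(\gamma+\sqrt\gamma g)$. With $\theta$ and $\delta$ drawn from their limiting empirical laws, put $\psi_\theta(\gamma)=E[\theta\psi(\theta\gamma)]$ and $\psi_q(\gamma)=E[\delta\psi(\delta\gamma)]$. Define
$$f_0(\gamma)=\kappa_0\psi_\theta(\gamma),\qquad f_q(\gamma)=\mu_q\kappa_q\psi_q\big(\kappa_q\psi_\theta(\gamma)\big),\qquad \mathsf a(\gamma)=E\,\Phi(\sqrt{\theta\gamma}).$$

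**Theorem 2.** *Under these assumptions, the following hold.*

*(a) If the networks in a nonempty set $\mathcal Q$ are independent given $z$, their optimal accuracy converges to $\mathsf a(\gamma)$, where $\gamma$ is the largest solution of*
$$\gamma=\sum_{q\in\mathcal Q}f_q(\gamma).$$

*(b) Under unknown dependence, $\mathrm{Acc}^*\to\mathsf a(\gamma^*)$, where $\gamma^*$ is the largest solution of*
$$\gamma=\max_{0\le q\le Q}f_q(\gamma).$$
*In particular, $\mathrm{Acc}^*-\max_q\mathrm{Acc}(G_q)\to0$.*

Since $f_q'(0)=\lim\lambda_q$, the threshold moves from $\sum_q\lambda_q=1$ to $\max_q\lambda_q=1$. Above it, no method can guarantee any asymptotic improvement over the best network. Part (a) is a degree-corrected bipartite analogue of formulas of Deshpande, Abbe and Montanari (2017), Miolane (2017) and Ma and Nandy (2023). The main assertion is part (b).

### 3.3. Guaranteed gains for many communities

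**Theorem 3.** *Fix $\beta\in(0,1/2)$ and let $K$ be sufficiently large. Take $K$ communities of equal size and $\theta\equiv1$. There are an assortative primary network $A$ of bounded expected degree and an $n\times K$ bipartite network $B$, both symmetric in the communities and satisfying Condition W, such that*
$$\limsup\mathrm{Acc}(A)\le\beta,\qquad\limsup\mathrm{Acc}(B)\le\beta,\qquad\liminf\mathrm{Acc}^*\ge1-\beta .$$

Thus the best-source principle holds for the threshold but can fail badly for the accuracy. There is no conflict with Theorem 1, because $B$ is slightly informative. An abrupt response to a few revealed labels was predicted for independent side information by Zhang, Moore and Zdeborová (2014). Theorem 3 shows that such a response can survive every coupling.

## 4. Conclusion

### 4.1. Significance Statement

The additive threshold for multiple networks depends on more than the law of each network. Without information on their dependence, aggregation cannot create a detectable signal. For two balanced communities with growing degrees, it cannot strengthen one either. For many communities, it can turn a small signal into nearly complete recovery. These results mark the limits of dependence-free guarantees, such as those sought for BASIC, in the weak-signal regime.

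### 4.2. Limitation and Future Work

The results are information-theoretic, and we make no claim that the estimators in our proofs are computationally efficient. The exact value of $\mathrm{Acc}^*$ above the threshold remains open for bounded degrees and for $K\ge3$, where Theorem A.7 gives upper bounds. We also assume finitely many primary degree parameters.

## Appendix A: Theory of the Glued Coupling

### A.1. Soft observations

For small $\alpha>0$, let $V$ consist of the first $\lfloor\alpha n\rfloor$ nodes of each $\mathcal C_d$. Softness says that the labels in $V$ are nearly independent, and remain uncertain, given everything else.

**Definition A.1.** An observation $O$ is *soft* if there is a constant $C$ with the following property. For every small $\alpha$, there are a random element $\omega$ and probability vectors $p_i$, $i\in V$, measurable with respect to $\mathcal F=\sigma(O,\omega,z_{V^c})$, such that
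$$E\log\frac1{p_i(a)}\le C\quad\text{for all }i,a,\tag{1}$$
$$E\,\mathrm{KL}\Big(\mathrm{Law}(z_V\mid\mathcal F)\,\Big\|\bigotimes_{i\in V}p_i\Big)\le C\alpha^2n+o(n).\tag{2}$$

**Lemma A.2.**

*(a) Under Condition W, each $G_q$ is soft, uniformly in $q$. For $K=2$, it remains soft together with the signals $Y_i=s\theta_iz_i+\sqrt{s\theta_i}\,g_i$, for fixed $s$.*

*(b) Softness is preserved on adding $N$, or the labels of $o(n)$ independently chosen nodes.*

*(c) Any function of a soft observation is soft.*

*(d) A bipartite network is soft if, given $r$ and $z$, its rows are independent, the law of row $i$ depends on $z$ only through $z_i$, and its $K$ possible laws have uniformly bounded likelihood ratios.*

*Proof.* Adding data $D$ increases the left side of (2) by $I(z_V;D\mid\mathcal F)$, which is $o(n)$ in (b). For (c), put the original observation into $\omega$.

For (a), call column $j$ of a bipartite network *heavy* if $ne_j>1$, and let $\omega$ be the labels of the heavy columns. For the primary network, $\omega$ is trivial. Let $\mathcal F_0$ be generated by $\omega$, $z_{V^c}$ and the data not involving $V$.

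For $i\in V$, let $X_i$ consist of $Y_i$ and the entries joining $i$ to nodes outside $V$. Let $P_i(\cdot\mid a)$ be its law given $\mathcal F_0$ and $z_i=a$. Set $p_i(a)\propto\pi_aP_i(X_i\mid a)$.

These $p_i$ are the posterior marginals in a reference model. In that model, $z_V$ is i.i.d. $\pi$, the $X_i$ are independent with laws $P_i(\cdot\mid z_i)$, and primary edges inside $V$ are independent Bernoulli$(\theta_i\theta_{i'}\rho_0)$. By the chain rule, the left side of (2) is at most
$$\mathrm{KL}(\mathrm{Law}(z)\|\pi^{\otimes n})+\mathcal K,$$
where $\mathcal K$ is the expected divergence between the true and reference laws of the data involving $V$, given $\mathcal F_0$ and $z_V$. The first term is $o(n)$, because $z$ is uniform given $N$ and $N(d,a)/n\to w_d\pi_a$.

For the primary network, each edge inside $V$ contributes at most $C\rho_0\varepsilon_0^2$, so $\mathcal K\le C\alpha^2n$. Likewise, $\mathrm{KL}(P_i(\cdot\mid b)\|P_i(\cdot\mid a))\le C$.

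For a bipartite network, columns are independent given $z$, and heavy columns contribute nothing to $\mathcal K$. Two Bernoulli laws with means $\theta_i\delta_j\rho_q(1+\varepsilon_qx)$ and $\theta_i\delta_j\rho_q(1+\varepsilon_qy)$, where $|x|,|y|\le1$, have divergence at most $Ce_j(x-y)^2$. For a column $j$ that is not heavy, let $\varpi^U$ be the law of $r_j$ given $z$ and the entries in the rows $U$. For $U\subset U'$, Pinsker's inequality gives
$$E\|\varpi^{U'}-\varpi^U\|_1^2\le2I(r_j;B_{U'\setminus U,j}\mid z,B_{U,j})\le C|U'\setminus U|e_j .$$
Exposing the rows of $V$ one at a time yields
$$\mathcal K\le C|V|^2\sum_{j:\,ne_j\le1}e_j^2\le C\alpha^2n.$$
Taking $U=\emptyset$ and $U'=V^c$ yields
$$E\,\mathrm{KL}(P_i(\cdot\mid b)\|P_i(\cdot\mid a))\le C+C\sum_je_j(h_j^2+\min\{1,ne_j\})\le C .$$

This proves (2) in both cases. Inequality (1) follows because the expected absolute value of a log-likelihood ratio is at most the divergence plus one. For (d), use the same argument with $\omega=r$, so that $\mathcal K=0$. ∎

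### A.2. Profiles and lists

**Definition A.3.** A *profile* $\nu=(\nu_1,\dots,\nu_L)$ consists of probability laws on the simplex over $[K]$. Put
$$\tau_k(d,\mathbf a)=w_d\int\prod_{j=1}^kp(a_j)\,d\nu_d(p),\qquad v(\nu)=\sum_dw_d\int\max_ap(a)\,d\nu_d(p).$$
The profile is *trivial* if each $\nu_d$ is the point mass at $\pi$. A network $G$ *admits* $\nu$ if there is a soft observation $O$, determining $G$ and $N$, with the following property. For every $k$, the table $T$ of $k$ independent draws from $\mathrm{Law}(z\mid O)$ satisfies $T/n\to\tau_k$ in probability.

**Lemma A.4.** *If a list has table $n\tau_k+o(n)$, then, uniformly in $\hat z$,*
$$\frac1k\sum_j\mathrm{acc}(\hat z,z^j)\le v(\nu)+\sqrt{K/k}+o(1).$$
*If $\nu$ is trivial, then also $\frac1k\sum_j\mathrm{cor}(S,z^j)\le\sqrt{K/k}+o(1)$, uniformly in $S$.*

*Proof.* Let $\sigma_j$ be the optimal permutation for $z^j$. The average accuracy is at most
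$$\sum_{d,\mathbf a}\frac{T(d,\mathbf a)}n\max_b\frac1k\sum_j\mathbb I(a_j=\sigma_j(b)).$$
Replace $T/n$ by $\tau_k$. Given $p$, each of the $K$ averages over $j$ has mean at most $\max_ap(a)$ and variance at most $1/k$. This gives the first bound.

For trivial $\nu$ and each $a$, the $k$ vectors $n^{-1/2}(\mathbb I(z^j_i=a)-\pi_a)_i$ have norms at most one and inner products $o(1)$. Apply Bessel's inequality to $n^{-1/2}\mathbb I_S$, sum over $a$, and use Cauchy–Schwarz. ∎

### A.3. From approximate tables to exact tables

We use the following result of Frankl and Rödl (1987, Theorem 1.15).

> Fix two finite alphabets and $\gamma,\zeta>0$. There is $\eta>0$ such that the following holds for large $\ell$. Let $W$ be an array of integers, indexed by pairs of letters, with sum $\ell$ and all entries at least $\gamma\ell$. Let $\Omega_1,\Omega_2$ be the sets of words whose letter counts are the two margins of $W$. Then any subsets of $\Omega_1$ and $\Omega_2$ of density at least $e^{-\eta\ell}$ contain at least a fraction $e^{-\zeta\ell}$ of the pairs with joint counts $W$.

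**Lemma A.5.** *Given $k,K,L$ and $\gamma>0$, there is $\eta>0$ such that the following holds for large $\ell$. Let $W_1,\dots,W_L$ be integer arrays on $[K]^k$, each with sum $\ell$ and entries at least $\gamma\ell$. Let $\Omega_j$ be the set of words made of $L$ blocks, where the letter counts of block $d$ are the $j$th margin of $W_d$. If $\mathcal E_j\subset\Omega_j$ has density at least $e^{-\eta\ell}$ for each $j\in[k]$, then some words $y^j\in\mathcal E_j$ have joint counts $W_d$ in every block $d$.*

*Proof.* For $L=1$, the counting statement extends to $k$ families by induction. A $(k-1)$-tuple of words is a word over $[K]^{k-1}$. Among tuples with the required joint counts, those from the first $k-1$ families have density at least $e^{-\zeta'\ell}$, where $\zeta'$ can be made arbitrarily small. Apply the two-family statement to these tuples and $\mathcal E_k$.

For $L>1$, call a last block *popular* for $j$ if its completions in $\mathcal E_j$ have density at least $e^{-\eta\ell}/2$. Popular blocks have density at least $e^{-\eta\ell}/2$. Choose popular last blocks with joint counts $W_L$, and apply induction on $L$ to their completions. ∎

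Fix $\nu$ and $k$. Among the tables of lists whose members all have counts $N$, let $T_N$ be one closest to $n\tau_k$ in $\ell_1$. It does not depend on any network. If some network admits $\nu$, then $T_N/n\to\tau_k$ in probability.

**Proposition A.6.** *Suppose that $G$ admits $\nu$. Fix $k$ and $\beta>0$. For large $n$, every set $\mathcal E$ with $P((z,G)\in\mathcal E)\ge\beta$ contains pairs $(z^1,g),\dots,(z^k,g)$ whose labelings have common counts $N$ and table $T_N$.*

*Proof.* Draw $O$, and then draw $(z^j,\omega^j)$, $j\in[k]$, independently from $\mathrm{Law}(z,\omega\mid O)$. By Jensen's inequality, all $(z^j,G)$ lie in $\mathcal E$ with probability at least $\beta^k$. Put $\beta'=\beta^k/4$. We will discard three events, each of probability at most $\beta'$, and then correct the table.

Let $\mathcal F^*$ be generated by $O$ and all $(\omega^j,z^j_{V^c})$. Let $p_i^j$ be the vectors of Definition A.1 for the $j$th draw, and put $\tilde P=\bigotimes_{j,i}p_i^j$. Given $\mathcal F^*$, the $z_V^j$ are independent. By (2), their joint law has expected divergence from $\tilde P$ at most $kC\alpha^2n+o(n)$.

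*Step 1: Choosing the blocks.* By (1) and Markov's inequality, there is $c>0$, independent of $\alpha$, with the following property. Outside an event of probability $\beta'$, at least half the nodes of each $V\cap\mathcal C_d$ satisfy $\min_{j,a}p_i^j(a)\ge c$. Take $\eta$ from Lemma A.5 with $\gamma=c^k/4$.

Sort these nodes into bins by the integers $\lfloor(2L/\eta)\log p_i^j(a)\rfloor$, for all $j$ and $a$. The number of bins is at most a constant $b_0$ independent of $\alpha$. For each $d$, choose $S_d\subset V\cap\mathcal C_d$ inside one bin, of size $\ell=\lfloor\alpha n/(3b_0)\rfloor$. These choices are $\mathcal F^*$-measurable.

*Step 2: Most rearrangement classes met by $\mathcal E$ are dense in it.* A *rearrangement* of $z^j$ permutes its entries within each $S_d$. By the binning, any two rearrangements have $\tilde P$-probabilities within a factor $e^{\eta\ell/2}$.

Call $z^j$ *isolated* if $(z^j,G)\in\mathcal E$ but a fraction less than $e^{-\eta\ell}$ of its rearrangements have this property. Summing over rearrangement classes gives
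$$\tilde P(z^j\text{ is isolated})\le e^{-\eta\ell/2}.$$

Let $\mathcal B$ be the event that some $z^j$ is isolated, or that some pattern $\mathbf a\in[K]^k$ occurs fewer than $c^k\ell/2$ times in some $S_d$. By Chernoff's bound, for large $n$,
$$\tilde P(\mathcal B)\le ke^{-\eta\ell/2}+LK^ke^{-c^k\ell/8}\le e^{-c_1\alpha n},$$
where $c_1>0$ is independent of $\alpha$. Any law $P'$ satisfies
$$P'(\mathcal B)\le\frac{\mathrm{KL}(P'\|\tilde P)+\log2}{\log(1/\tilde P(\mathcal B))}.$$
Hence the true probability of $\mathcal B$, on the event retained in Step 1, is at most $kC\alpha/c_1+o(1)$. Fix $\alpha$ small enough that this is at most $\beta'$.

*Step 3: Correcting the table.* The table $T$ of the draws differs from $T_N$ by $o_P(n)$. Outside an event of probability $\beta'$, the difference is at most $c^k\ell/4$ in every cell.

Fix an outcome that avoids the three discarded events and has all $(z^j,G)\in\mathcal E$. Define
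$$W_d=T_N(d,\cdot)-T(d,\cdot)+(\text{joint counts of the draws on }S_d).$$
Its entries are at least $c^k\ell/4$. Since $T$ and $T_N$ have the same margins, the $j$th margin of $W_d$ equals the letter counts of $z^j$ on $S_d$. No $z^j$ is isolated, so Lemma A.5 gives rearrangements that remain in $\mathcal E$ and have joint counts $W_d$ on each $S_d$. Their table is exactly $T_N$. ∎

### A.4. The gluing theorem

**Theorem A.7.** *Suppose that $Q$ is fixed and all networks admit the same profile $\nu$. Then $\limsup\mathrm{Acc}^*\le v(\nu)$. If $\nu$ is trivial, then $\mathrm{Cor}^*\to0$. The same holds for arbitrary $Q$ if $N$ is nonrandom and every sequence $G_{q_n}$ admits $\nu$.*

*Proof.* Fix $k$ and $\beta$. Call a value of $N$ *good* if, for every $q$, every set of pairs $(z,g)$ with probability at least $\beta$ given $N$ contains $k$ pairs with a common $g$ and table $T_N$.

With high probability, $N$ is good. Otherwise, for some $q$, the union over $N$ of the offending sets would have probability bounded below along a subsequence, contradicting Proposition A.6. If $N$ is nonrandom, apply that proposition to a sequence of offending indices $q_n$.

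Run Algorithm 1 with input $T_N$. We claim that $|\Psi|>1-\beta$ for good $N$. If not, the support of each $R_q$ has conditional probability at least $\beta$. It therefore contains a list with table $T_N$, paired with some $g_q$. Each support is $\mathfrak S$-invariant, and $\mathfrak S$ acts transitively on lists with table $T_N$. So we may take the same list for all $q$. Adding a small atom to $\Psi$ at this list and $(g_0,\dots,g_Q)$ preserves all constraints, which contradicts maximality.

In Step 3 of the algorithm, $J$ is independent of the list and of the networks. Lemma A.4 now gives
$$\mathrm{Acc}^*\le v(\nu)+\sqrt{K/k}+\beta+o(1),$$
and the corresponding bound for $\mathrm{Cor}^*$ when $\nu$ is trivial. Let $\beta\to0$ and $k\to\infty$. ∎

## Appendix B: Proofs

### B.1. Proof of Theorem 1

Clearly $\mathrm{Cor}^*\ge\max_q\mathrm{Cor}(G_q)$. Conversely, suppose that the maximum tends to zero. Take any sequence $G=G_{q_n}$ and put $O=(G,N)$, which is soft by Lemma A.2.

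Draw $z^1,\dots,z^k$ independently from $\mathrm{Law}(z\mid O)$. For $\mathbf a\in[K]^{k-1}$, the set
$$S=\{i\in\mathcal C_d:(z_i^1,\dots,z_i^{k-1})=\mathbf a\}$$
is a randomized estimator based on $O$, and $z^k$ can play the role of the true labeling. Hence $T(d,(\mathbf a,b))=\pi_b|S|+o_P(n)$. By induction on $k$, the network admits the trivial profile. Theorem A.7 completes the proof. ∎

### B.2. Proof of Corollary 1

Condition W holds because $h_j=0$ and the $\lambda_q$ are bounded. It remains to show that $\mathrm{Cor}(G_q)\to0$, which is a standard second-moment calculation.

Let $P_0$ be the law of $G_q$ with $\varepsilon_q=0$, and let $\Lambda(z)$ be the likelihood ratio given $z$. Put $X=\sum_i\theta_iz_iz_i'/\|\theta\|$. An entry with null probability $p$ contributes the factor $1\pm\varepsilon_q^2p/(1-p)$ to $E_0\Lambda(z)\Lambda(z')$. Use $1+x\le e^x$, and use $\cosh x\le e^{x^2/2}$ when averaging over the column labels. Since $\rho_q\to0$, this gives
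$$E_0\Lambda(z)\Lambda(z')\le\exp\{\lambda_qX^2/2+o(n)\}.$$

For independent uniform $z,z'$, the variable $X$ is 1-subgaussian. So for each $b>0$, the contribution of $\{|X|>b\sqrt n\}$ to the average of this bound is at most $e^{-2cn}$, for some $c>0$.

The density $Z$ of $(G_q,N)$, relative to $P_0$ times counting measure, satisfies $P(Z\le e^{-cn})\le n^Ce^{-cn}$. Two independent posterior draws therefore have $|X|>b\sqrt n$ with probability at most $(n^C+1)e^{-cn}$. It follows that
$$\sum_{i,i'}E\big[E(z_iz_{i'}\mid G_q,N)^2\big]=o(n^2).$$
Consequently $E(\sum_{i\in S}z_i)^2=o(n^2)$ for every estimator $S$. Apply Theorem 1. ∎

### B.3. Proof of Theorem 2

The function $\psi$ is increasing and concave (Deshpande, Abbe and Montanari, 2017, Lemma 6.1). It is bounded, nonconstant and analytic on $(0,\infty)$, so it is strictly concave. Hence every $f_q$ is bounded, increasing and strictly concave, with $f_q(0)=0$.

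We use a cavity argument of the usual kind (see Lelarge and Miolane, 2019). Let the networks in $\mathcal Q$ be independent given $z$. Call their primary and auxiliary nodes *vertices*, with labels $x_v$ and degree parameters $\vartheta_v$. A *class* consists of the primary nodes, or the auxiliary nodes of one network, that share a degree parameter.

Let $O$ consist of three parts.

- The data $G^t$, in which each potential edge is inspected independently with probability $t=t_n\to t_\infty>0$. The inspected pairs are known.
- The signals $Y_i=s\theta_iz_i+\sqrt{s\theta_i}\,g_i$, for a fixed $s>0$.
- The *pins*, which are the labels of $U$ independent uniform vertices. Here $U$ is uniform on $\{0,\dots,\lfloor\sqrt n\rfloor-1\}$.

Let $f=\sum_{q\in\mathcal Q}f_q$, with each $\kappa_q$ replaced by $t_\infty\kappa_q$. By concavity, $\gamma=s+f(\gamma)$ has a unique solution $\gamma$. Write $\mathcal L_\Gamma$ for the law of $\tanh(\Gamma x+\sqrt\Gamma g)$, with $x$ a uniform sign. Let $\nu^\gamma$ be the profile under which $p(+1)-p(-1)$ has law $\mathcal L_{\theta\gamma}$ in the class with parameter $\theta$. Then $v(\nu^\gamma)=\mathsf a(\gamma)$.

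**Lemma B.1.** *Put $M_v=E(x_v\mid O)$. In each class, the empirical law of the $M_v$ converges in probability to $\mathcal L_\Gamma$. Here $\Gamma=\theta_i\gamma$ for primary nodes, and $\Gamma=\delta_jt_\infty\kappa_q\psi_\theta(\gamma)$ for auxiliary nodes of network $q$. Moreover, the table of $k$ independent draws from $\mathrm{Law}(z\mid O,N)$, divided by $n$, converges in probability to the array $\tau_k$ of $\nu^\gamma$.*

*Proof. Step 1: Pinning.* We recall the argument of Montanari (2008). Let $\mathcal D$ be any data independent of the choice of pins, and let $u,v$ be uniform vertices. Both $I(x_u;x_v\mid\mathcal D,\text{pins},u,v)$ and $I(x_u;N\mid\mathcal D,\text{pins},u)$ are decrements of a conditional entropy when one more pin is added. Averaging over $U$ makes them telescope. By Pinsker's inequality,
$$\sum_{u,v}E\,\mathrm{Cov}(x_u,x_v\mid\mathcal D,\text{pins})^2=O(n^{3/2}),\tag{3}$$
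$$\sum_uE\{E(x_u\mid O,N)-M_u\}^2=o(n).\tag{4}$$

*Step 2: The law of one posterior mean.* Fix $v$. We may ignore the event that $v$ is pinned, which has probability $O(n^{-1/2})$. Let $\mathcal D_v$ be $O$ without $Y_v$ and without the pairs containing $v$. Write $\langle\cdot\rangle$ for the posterior expectation of the other labels given $\mathcal D_v$, with means $m_u$ and covariance matrix $\Sigma$. By (3), $E\|\Sigma\|_{op}=o(n)$, uniformly in $v$.

Let $P_0$ be the law of the pair observations at $v$ when all $\varepsilon_q=0$. Their likelihood ratio is $\prod_u(1+\xi_ux_ux_v)$. Here $\xi_u=0$ for an uninspected pair, and otherwise
$$\xi_u=\varepsilon_q\,\frac{G_{uv}-p_{uv}}{1-p_{uv}},\qquad p_{uv}=\rho_q\vartheta_u\vartheta_v,$$
where $q$ is the network containing the pair. Under $P_0$, the $\xi_u$ are independent, centered and uniformly $o(1)$, with
$$\eta_u:=E_0\xi_u^2=(t_\infty\kappa_q+o(1))\vartheta_u\vartheta_v/n.$$

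For $\sigma=\pm1$, put $\Lambda_\sigma=\langle\prod_u(1+\sigma\xi_ux_u)\rangle$ and $\tilde\Lambda_\sigma=\prod_u(1+\sigma\xi_um_u)$. With $x'$ an independent posterior copy of $x$,
$$E_0(\Lambda_\sigma-\tilde\Lambda_\sigma)^2=\Big\langle\prod_u(1+\eta_ux_ux_u')\Big\rangle-2\Big\langle\prod_u(1+\eta_ux_um_u)\Big\rangle+\prod_u(1+\eta_um_u^2).$$
Each product equals the exponential of the corresponding bounded sum, up to $O(1/n)$. The two random sums differ from $\sum_u\eta_um_u^2$ by at most $C\|\Sigma\|_{op}/n$ in mean square. So the display has expectation $o(1)$.

We may therefore replace $\Lambda_\sigma$ by $\tilde\Lambda_\sigma$ at a cost of $o(1)$ in total variation, which changes the posterior mean of $x_v$ by $o(1)$ in $L^1$. After the replacement, that mean is
$$\tanh\Big(Y_v+\sum_u\operatorname{artanh}(\xi_um_u)\Big),$$
where $Y_v=0$ for auxiliary vertices. Under $\tilde\Lambda_\sigma$, the summands are independent and uniformly small. Their total mean is $\sigma\sum_u\eta_um_u^2+o(1)$, and their total variance is $\sum_u\eta_um_u^2+o(1)$.

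Let $\varphi$ be Lipschitz on $[-1,1]$ and put $\bar\varphi(\Gamma)=\int\varphi\,d\mathcal L_\Gamma$. The Lindeberg theorem gives
$$E\big|E(\varphi(M_v)\mid\mathcal D_v)-\bar\varphi(\Gamma_v)\big|\to0,\qquad \Gamma_v=s_v+\sum_u\eta_um_u^2,\tag{5}$$
where $s_v=s\theta_v$ for primary nodes and $s_v=0$ otherwise.

*Step 3: Removing one vertex has little effect.* Let $F(x)$ be the likelihood ratio of the data at $v$ given the other labels, relative to $P_0$ times the marginal law of $Y_v$. Under this reference law, $E_0F^2\le\prod_u(1+\eta_u)\le C$. Since $M_u-m_u=\langle(x_u-m_u)F\rangle/\langle F\rangle$,
$$E\Big(\sum_{u\ne v}|M_u-m_u|\,\Big|\,\mathcal D_v\Big)=E_0\sum_{u\ne v}|\langle(x_u-m_u)F\rangle|\le C(n\|\Sigma\|_{op})^{1/2}.\tag{6}$$
The right side has expectation $o(n)$.

*Step 4: The fixed point.* Put $\chi_0=n^{-1}\sum_i\theta_iM_i^2$, and $\chi_q=n^{-1}\sum_j\delta_jM_j^2$ for each bipartite network in $\mathcal Q$. Let $\hat\gamma=s+t_\infty\sum_{q\in\mathcal Q}\kappa_q\chi_q$. Set $\hat\Gamma=\theta_i\hat\gamma$ in a primary class and $\hat\Gamma=\delta_jt_\infty\kappa_q\chi_0$ in an auxiliary class.

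Fix a class, and let $\Xi$ be the class average of $\varphi(M_u)$ minus $\bar\varphi(\hat\Gamma)$. Take $v$ in the class. By (6), $\hat\Gamma-\Gamma_v\to0$ in $L^1$, and $\Xi$ is within $o(1)$ in $L^1$ of a bounded $\mathcal D_v$-measurable variable. Thus (5) gives
$$E[\Xi\{\varphi(M_v)-\bar\varphi(\hat\Gamma)\}]\to0.$$
Averaging over $v$ in the class gives $E\Xi^2\to0$.

For $\varphi(M)=M^2$ we have $\bar\varphi=\psi$. Hence $\hat\gamma-s-f(\hat\gamma)\to0$, and so $\hat\gamma\to\gamma$ and $\chi_0\to\psi_\theta(\gamma)$, all in probability. This proves the first assertion.

By (4), the primary posterior means given $(O,N)$ have the same limiting empirical laws. These determine the conditional mean of $T/n$. Its conditional variance tends to zero by (3), applied with $N$ included in $\mathcal D$. ∎

*Upper bounds.* Take $t=1$. For (a), let $\gamma$ exceed the largest fixed point of $f$, and choose $s=\gamma-f(\gamma)>0$. Given $(O,N)$, the truth is exchangeable with posterior draws. Lemmas B.1 and A.4, with $k\to\infty$, therefore bound the limiting accuracy by $\mathsf a(\gamma)$. Let $\gamma$ decrease to the fixed point.

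For (b), fix $\gamma>\gamma^*$. Apply Lemma B.1 to each network separately, with its own signal strength
$$s=\gamma-f_q(\gamma)>0.$$
The resulting observations $(O,N)$ are soft by Lemma A.2. Thus every network admits the same profile $\nu^\gamma$. Theorem A.7 gives $\limsup\mathrm{Acc}^*\le\mathsf a(\gamma)$. Let $\gamma\downarrow\gamma^*$.

*Lower bounds.* The number $\gamma^*$ is the largest of the single-network fixed points. So it suffices to prove the lower bound in (a), and then apply it to the best network.

If the largest fixed point is zero, there is nothing to prove. Otherwise, fix a positive $\gamma'$ below it. By strict concavity, for small $s$ and all $t_\infty\in[1-\sqrt s,1]$, the solution $\gamma$ in Lemma B.1 exceeds $\gamma'$.

We must dispense with $D=(Y,\text{pins})$. Since $D$ is independent of the networks given $x$, we have $I(D;G^1)\le I(D;x)\le sn$ for large $n$. Also,
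$$\frac d{dt}I(D;G^t)=\sum_eI(D;G_e\mid G^t_{-e}),$$
where $e$ ranges over potential edges and $G^t_{-e}$ omits $e$. So for some $t\in[1-\sqrt s,1]$, this sum is at most $\sqrt s\,n$. Pass to a subsequence on which $t$ converges.

For $e=uv$, the summand is an expected divergence between Bernoulli laws. It is at least
$$\frac cn\,E\{E(x_ux_v\mid D,G^t_{-e})-E(x_ux_v\mid G^t_{-e})\}^2$$
for a constant $c>0$. Restoring the observation on $e$ changes each conditional mean by $O(\varepsilon_q)=o(1)$.

Choose one network in $\mathcal Q$. Let $\mathbf M$ and $\mathbf M'$ be the vectors of posterior means on its two sides, with $\mathbf M$ indexed by the primary nodes. Let $\mathbf X$ be the corresponding matrix with entries $E(x_ux_v\mid G^t)$. By the preceding bounds and (3),
$$E\|\mathbf X-\mathbf M\mathbf M'^{\top}\|_F^2\le C\sqrt s\,n^2+o(n^2).$$

By Lemma B.1, $\|\mathbf M\|^2$ and $\|\mathbf M'\|^2$ are at least $c'n$ with high probability, where $c'>0$ does not depend on $s$. Let $\hat u$ be a leading unit left singular vector of $\mathbf X$. Wedin's perturbation bound gives
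$$E\min_\pm\big\|\,\|\mathbf M\|\hat u\mp\mathbf M\big\|^2\le C\sqrt s\,n+o(n).$$
The limiting laws of the $M_i$ have uniformly bounded densities near zero. Separating the nodes with $|M_i|\le s^{1/8}$ shows that, up to a global sign, $\operatorname{sgn}\hat u$ and $\operatorname{sgn}\mathbf M$ differ on an expected fraction at most $Cs^{1/8}+o(1)$ of the nodes.

The expected accuracy of $\operatorname{sgn}\mathbf M$ is at least $n^{-1}\sum_i(1+E|M_i|)/2$, which tends to $\mathsf a(\gamma)\ge\mathsf a(\gamma')$. The estimator $\operatorname{sgn}\hat u$ uses only the networks. Let $s\to0$, and then let $\gamma'$ increase to the fixed point. ∎

### B.4. Proof of Theorem 3

Let the communities $\mathcal V_1,\dots,\mathcal V_K$ have size $n_0=n/K$. Fix $c$ with $(1+\beta/4)^{-1}<c<1$, and put
$$\Delta=n_0\log K,\qquad p=\frac{2c\log K}{n_0}.$$
In $A$, the edge probability is $ep$ within communities and $p$ between them, where $e$ is Euler's number. In $B$, column $a$ has label $a$, and $P(B_{ia}=1\mid z)$ equals $\beta/2$ if $z_i=a$ and $K^{-3}$ otherwise. For fixed $K$, Condition W holds.

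Write $o_K(1)$ for terms that vanish as $n\to\infty$ and then $K\to\infty$. We use first-moment bounds in the manner of Banks et al. (2016).

*Step 1: Counting sets.* Let $\zeta=(\log K)^{-1/2}$. For a set $S$ of size $n_0$, put $y_a=|S\cap\mathcal V_a|/n_0$. Call the cell $S\cap\mathcal V_a$ *large* if $y_a\ge K^{-\zeta}$. Let $u$ be the sum of $y_a$ over the other cells, and let $R$ be the sum of $y_a^2$ over the large cells. Thus $R\le(1-u)^2$.

There are polynomially many vectors $(y_a)$. The number of sets with a given vector is at most
$$\exp\Big\{n_0\sum_ay_a\log(e/y_a)\Big\}\le e^{\Delta(u+o_K(1))}.\tag{7}$$
The same bound shows that the large cells alone can be chosen in at most $e^{3\zeta\Delta}$ ways.

Let $\mathcal G$ be the event that $A$ has $O(n)$ edges and that, for every $S$, at most $ec\Delta(R+\zeta^{1/3})$ edges have both ends in the same large cell. By Bernstein's inequality and a union bound, $\mathcal G$ holds with high probability.

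The number $X(S)$ of other edges inside $S$ is a sum of independent Bernoulli variables, with mean at most $c\Delta(1-R+o_K(1))$. Hence
$$Ee^{X(S)}\le\exp\{(e-1)c\Delta(1-R+o_K(1))\}.\tag{8}$$

*Step 2: Both networks together.* For each $a$, choose a set $\hat S_a$ of size $n_0$ that spans at least $ec\Delta(1-\zeta)$ edges and contains at least $\beta n_0/3$ neighbors of column $a$. With high probability, $\mathcal V_a$ qualifies, and column $a$ has at most $2n_0/K^2$ neighbors outside $\mathcal V_a$. So $\hat S_a$ has $y_a\ge\beta/4$.

On $\mathcal G$, a set spanning this many edges has $X(S)\ge ec\Delta(1-R-o_K(1))$. By (8), this has probability at most $e^{-c\Delta(1-R-o_K(1))}$. By (7), with high probability every such set satisfies
$$u\ge c(1-R)-o_K(1).\tag{9}$$

Suppose that $\beta/4\le y_a\le1-\beta/2$. Then
$$1-R\ge u(2-u)\ge u(1+\beta/4),\qquad 1-R\ge2y_a(1-y_a)\ge\beta/4.$$
By the choice of $c$, these inequalities contradict (9) for large $K$. Therefore $y_a>1-\beta/2$ for each $\hat S_a$. Give label $a$ to the nodes that lie in $\hat S_a$ and in no other chosen set. This makes at most $\beta n$ errors.

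Every event used here concerns $(z,A)$ alone or $(z,B)$ alone. The union bound therefore holds under every coupling.

*Step 3: The bipartite network alone.* At most a fraction $\beta/2+K^{-2}+o_P(1)$ of the rows of $B$ are nonzero. On the zero rows, the labels are uniformly arranged, with asymptotically equal frequencies. So $\mathrm{Acc}(B)\le\beta/2+K^{-2}+K^{-1}+o(1)$.

*Step 4: The primary network alone.* For a balanced labeling $z'$, let $\bar u$ and $\bar R$ be the averages of $u$ and $R$ over its parts. Then $\bar u\le1-\bar R$. Let $\Lambda(z')$ be its likelihood ratio relative to the Erdős–Rényi graph with edge probability $p$. On $\mathcal G$,
$$\log\Lambda(z')=(\text{number of edges within parts of }z')-(e-1)cn\log K+O(1).$$
Applying (8) to the disjoint parts gives
$$E[\Lambda(z')\mathbb I_{\mathcal G}\mid z]\le\exp\{n\log K\,(c\bar R+o_K(1))\}.$$

There are at least $K^nn^{-C}$ balanced labelings. Put $b=\beta^4/2$. By (7), the labelings with $\bar R\ge b$ contribute, on $\mathcal G$ and in expectation, at most
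$$\exp\{-n\log K\,((1-c)b-o_K(1))\}$$
to the average $Z$ of $\Lambda(z')$ over all balanced labelings. Since $Z$ is the density of $A$ relative to the Erdős–Rényi law, $P(Z\le e^{-\sqrt n})\le e^{-\sqrt n}$. For large $K$, a posterior draw therefore has $\bar R<b$ with high probability.

Let $\Pi$ be the matrix with entries $\mathbb I(z_i=z_{i'})$, and let $\bar\Pi=E(\Pi\mid A)$. It follows that
$$E\|\bar\Pi\|_F^2\le(b+K^{-\zeta}+o(1))nn_0\le\beta^4nn_0.$$
An estimator with parts $S_1,\dots,S_K$ satisfies $n\cdot\mathrm{acc}\le\sum_a(\mathbb I_{S_a}^\top\Pi\,\mathbb I_{S_a})^{1/2}$. By Jensen's inequality and Cauchy–Schwarz, the posterior expectation of this sum is at most
$$\sum_a\big(|S_a|\,\|\bar\Pi_{S_a,S_a}\|_F\big)^{1/2}\le n^{1/2}K^{1/4}\|\bar\Pi\|_F^{1/2}.$$
Taking expectations gives $\mathrm{Acc}(A)\le\beta$ for large $n$. ∎
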